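# A Short Proof of the Convergence Bound for Federated Learning with Arbitrary Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), the server often contacts only a few clients per round, chosen with unequal probabilities. Luo, Xiao, Wang, Huang, and Tassiulas gave an $O(1/R)$ bound on the error after $R$ rounds that is explicit in these probabilities. Their argument rests on an earlier analysis of full participation, which follows a virtual averaged model through every local step. This paper proves the same theorem directly. We treat a whole round as one inexact gradient step, and need only one variance computation, one descent inequality, and a short induction. Under the same assumptions and learning rate, the resulting bound is smaller by a factor of at least $4$, and it has no terms for gradient variance, heterogeneity gap, or initial distance.

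## I. Introduction

Federated learning (FL) fits one model to data that stay on many separate clients. To save communication, the FedAvg algorithm [4] lets a sample of clients take several steps of stochastic gradient descent (SGD) between aggregations. Since clients differ in both speed and data, it can pay to sample them with unequal probabilities. Luo et al. [1], [2] choose these probabilities to reduce the wall-clock training time, and their design is built on a convergence bound for arbitrary sampling [1, Theorem 1].

The statement of that bound is simple, but a complete proof along the lines of [1] is fairly long. It requires the full-participation analysis of Li et al. [3], followed by an argument that carries the sampling error through that analysis. This raises the following question.

**Key Question:** *Can the bound be proved, with its stated constants and learning rate, about as easily as the convergence of ordinary SGD?*

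There are two obstacles. (1) The local models drift apart, so the update of a round is a biased gradient estimate. (2) The local step sizes of an early round can add up to far more than the inverse smoothness constant, so the usual small-step arguments do not apply. The bounded-gradient assumption of [1] removes each obstacle in one line. Our contributions are as follows.

- *Self-Contained Proof:* We prove [1, Theorem 1] for every sampling distribution, number of local steps, and number of rounds. No earlier convergence theorem or lemma is invoked.
- *Smaller Bound from Fewer Assumptions:* The proof divides the sampling term by $8$ and the remaining term by at least $4$. It does not use the bounded-variance assumption, and it needs strong convexity only through the Polyak–Łojasiewicz (PL) inequality for the global loss.
- *Both Learning-Rate Conventions:* The rate in [1] decays once per round, while the rate in [3] decays at every local step. The argument covers both, and in the second case it saves a further factor equal to the number of local steps.

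## II. Related Work

The relevant analyses fall into two groups, according to whether they advance by local steps or by rounds.

The first group follows the virtual average of the local models, as in Stich [5] and Li et al. [3]. The proof in [3] combines five estimates: a one-step inequality for the squared distance to the optimum, a bound on gradient noise, a bound on the spread of the local models, and the mean and variance of client sampling. An induction and a conversion from distance to loss follow. The proof sketch in [1] adapts this route to arbitrary probabilities.

The journal version [2, Section 4.3] quotes the full-participation theorem of [3] and adds the sampling variance of the last round. That argument is brief on the page, but it depends on the analysis in [3] and leaves a step open. The quoted theorem concerns a run in which all clients take part in *every* round, whereas the variance is measured from an average that starts at the *sampled* model of the preceding round. The sampling errors of earlier rounds therefore still have to be propagated.

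The second group regards a round as a single perturbed gradient step. Bertsekas and Tsitsiklis [6] treat a cycle of the incremental gradient method in this way, and Li et al. [3] give the same picture as intuition. In FL, round-level analyses cover strongly convex losses [7], [8] and non-convex losses [9], [10]. The closest to ours is that of Perazzone et al. [9], who allow arbitrary selection probabilities and bounded gradients, and obtain a stationarity bound for a constant learning rate. The results in [7], [8], [10] avoid bounded gradients, but they restrict the total step of a round to $O(1/L)$, where $L$ is the smoothness constant. The schedule of [1] need not meet this restriction.

Our proof belongs to the second group, and its tools are standard. The loss recursion is modeled on the SGD proof of Karimi, Nutini, and Schmidt [11, Theorem 4]. Haddadpour and Mahdavi [12] earlier applied the PL inequality to local SGD. Starting an induction from the error bound implied by bounded gradients is a device of Rakhlin, Shamir, and Sridharan [13]. What we add is the observation that one bound on the global gradient controls both the drift and all rounds with large steps, with constants good enough to give the theorem of [1].

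Section III fixes the model and states the target bound. Section IV contains the entire proof, and Section V concludes.

## III. Preliminaries and System Model

We recall the learning problem and the algorithm of [1], and then state the result to be proved.

### A. Federated Learning (FL)

There are $N$ clients. Client $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $p_i\ge0$, where $\sum_i p_i=1$. The global loss is

$$F(\mathbf w):=\sum_{i=1}^N p_iF_i(\mathbf w).\tag{1}$$

We write $\mathbf w^*$ for its minimizer, and $F^*$ and $F_i^*$ for the minimum values of $F$ and $F_i$.

### B. System Model of FL with Client Sampling $\mathbf q$

Fix an initial model $\mathbf w^0$, integers $K,E\ge1$, and probabilities $q_i>0$ with $\sum_iq_i=1$. Round $r=0,1,\dots$ has two parts.

*1) Local Computation:* Client $i$ starts from $\mathbf w_i^{r,0}=\mathbf w^r$ and computes

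$$\mathbf w_i^{r,j+1}=\mathbf w_i^{r,j}-\eta_r\,\mathbf g_i^{r,j},\qquad j=0,\dots,E-1.\tag{2}$$

As usual in SGD, $\mathbf g_i^{r,j}$ is the gradient on a fresh random sample of the client's data, so that

$$\mathbb E\big[\mathbf g_i^{r,j}\,\big|\,\mathbf w^r,\mathbf w_i^{r,j}\big]=\nabla F_i(\mathbf w_i^{r,j}).\tag{3}$$

*2) Sampling and Aggregation:* The server draws $i_1,\dots,i_K$ independently from $\mathbf q$, with replacement, and sets

$$\mathbf w^{r+1}=\mathbf w^r+\sum_{k=1}^K\frac{p_{i_k}}{Kq_{i_k}}\big(\mathbf w_{i_k}^{r,E}-\mathbf w^r\big).\tag{4}$$

A client drawn several times contributes the same update each time.

Only the sampled clients actually run (2). As in [3], [9], we define the local runs for all clients, which does not change (4). The draws of round $r$ are independent of $\mathbf w^r$ and these runs.

### C. Problem Formulation

Let $L,\mu,\sigma_i,G_i$ be the constants in Assumptions 1–4 below, and take

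$$\gamma=\max\Big\{\frac{8L}{\mu},E\Big\},\qquad \eta_r=\frac{2}{\mu(\gamma+r)}.\tag{5}$$

Our target is [1, Theorem 1], which states that under these assumptions, for every $R\ge1$,

$$\mathbb E[F(\mathbf w^R)]-F^*\le\frac1R\Big(\alpha\sum_{i=1}^N\frac{p_i^2G_i^2}{q_i}+\beta\Big),\tag{6}$$

where

$$\alpha=\frac{8LE}{\mu^2K},\qquad \beta=\frac{2L}{\mu^2E}B+\frac{12L^2}{\mu^2E}\Gamma+\frac{4L^2}{\mu E}\|\mathbf w^0-\mathbf w^*\|^2,$$

$$B=\sum_{i=1}^Np_i^2\sigma_i^2+8E^2\sum_{i=1}^Np_iG_i^2,\qquad \Gamma=F^*-\sum_{i=1}^Np_iF_i^*.$$

## IV. Convergence Bound for Arbitrary Sampling

We list the assumptions, compute two moments of the server's update, and then prove (6).

### A. Machine Learning Model Assumptions

The assumptions are those of [1]. Each holds for every client $i$.

**Assumption 1** (Smoothness). *For all $\mathbf v,\mathbf w$, $\ \|\nabla F_i(\mathbf v)-\nabla F_i(\mathbf w)\|\le L\|\mathbf v-\mathbf w\|$.*

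**Assumption 2** (Strong convexity). *For all $\mathbf v,\mathbf w$, $\ F_i(\mathbf v)\ge F_i(\mathbf w)+\langle\nabla F_i(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\mu2\|\mathbf v-\mathbf w\|^2$, where $\mu>0$.*

**Assumption 3** (Bounded variance). *For all $r,j$, $\ \mathbb E\|\mathbf g_i^{r,j}-\nabla F_i(\mathbf w_i^{r,j})\|^2\le\sigma_i^2$.*

**Assumption 4** (Bounded gradients). *For all $r,j$, $\ \mathbb E\|\mathbf g_i^{r,j}\|^2\le G_i^2$, where $G_i\ge0$.*

A strongly convex function on $\mathbb R^d$ has an unbounded gradient, so Assumption 4 is imposed along the iterates, as in [3]. We need it only in total expectation, which is weaker than a conditional or almost sure bound. Assumption 3 serves only to define $\beta$.

By (1), $F$ is also $L$-smooth and $\mu$-strongly convex. Integrating $\nabla F$ along a segment gives

$$F(\mathbf w-\mathbf u)\le F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf u\rangle+\frac L2\|\mathbf u\|^2,\tag{7}$$

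and comparison with strong convexity shows that $\mu\le L$. Minimizing both sides of the strong convexity inequality for $F$ over $\mathbf v$ gives the PL inequality

$$2\mu\big(F(\mathbf w)-F^*\big)\le\|\nabla F(\mathbf w)\|^2.\tag{8}$$

### B. Aggregation with Arbitrary Client Sampling Probabilities

For a random vector $X$, let $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. This is the norm of the inner product $\mathbb E\langle X,Y\rangle$, so it obeys the triangle and Cauchy–Schwarz inequalities. Put

$$h_r:=E\eta_r,\qquad G:=\sum_{i=1}^Np_iG_i,\qquad V:=\sum_{i=1}^N\frac{p_i^2G_i^2}{q_i}.$$

Thus $h_r$ is the total step size of round $r$. By (2), Assumption 4, and the triangle inequality,

$$\|\mathbf w_i^{r,j}-\mathbf w^r\|_{\rm rms}\le h_rG_i,\qquad 0\le j\le E.\tag{9}$$

**Lemma 1 (Moments of the Aggregated Update).** *Fix $r$, and let $\mathbf u:=\mathbf w^r-\mathbf w^{r+1}$ and $\mathbf u_i:=\mathbf w^r-\mathbf w_i^{r,E}=\sum_j\eta_r\mathbf g_i^{r,j}$. Let $\mathbb E_{\mathcal K}$ denote expectation over the draws of round $r$ alone. Then*

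$$\mathbb E_{\mathcal K}[\mathbf u]=\sum_{i=1}^Np_i\mathbf u_i,\qquad \mathbb E\|\mathbf u\|^2\le h_r^2\Big(G^2+\frac VK\Big).\tag{10}$$

*Proof.* Given $\mathbf w^r$ and the local runs, $\mathbf u$ is the average of $K$ independent vectors, each equal to $p_i\mathbf u_i/q_i$ with probability $q_i$. This gives the mean. Since the variance of each vector is at most its second moment,

$$\mathbb E_{\mathcal K}\|\mathbf u\|^2\le\Big\|\sum_ip_i\mathbf u_i\Big\|^2+\frac1K\sum_i\frac{p_i^2}{q_i}\|\mathbf u_i\|^2.$$

By (9), $\|\mathbf u_i\|_{\rm rms}\le h_rG_i$, and hence $\|\sum_ip_i\mathbf u_i\|_{\rm rms}\le h_rG$. Taking total expectations gives the second claim. ∎

### C. Main Convergence Result for Arbitrary Client Sampling

**Theorem 1 (Convergence Upper Bound).** *Under Assumptions 1–4 and the learning rate (5), the iterates (2), (4) satisfy, for every $R\ge0$,*

$$\mathbb E[F(\mathbf w^R)]-F^*\ \le\ \frac{LE}{\mu^2(\gamma+R)}\Big(\frac VK+4G^2\Big)\ \le\ \frac1{\gamma+R}\Big(\frac{\alpha V}8+\frac\beta4\Big).\tag{11}$$

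*In particular, (6) holds.*

*Proof.* Write $\Delta_r:=\mathbb E[F(\mathbf w^r)]-F^*$, $\ \mathbf a:=\nabla F(\mathbf w^r)$, and $C:=2G^2+V/(2K)$.

*Step 1: A bound valid in every round.* By (3) with $j=0$, we have $\mathbf a=\mathbb E[\sum_ip_i\mathbf g_i^{r,0}\mid\mathbf w^r]$. Jensen's inequality and Assumption 4 then give $\|\mathbf a\|_{\rm rms}\le G$. Together with (8),

$$2\mu\Delta_r\le\mathbb E\|\mathbf a\|^2\le G^2.\tag{12}$$

*Step 2: One round is one gradient step.* Apply (3), and then Cauchy–Schwarz with Assumption 1 and (9):

$$\mathbb E\langle\mathbf a,\mathbf g_i^{r,j}\rangle=\mathbb E\langle\mathbf a,\nabla F_i(\mathbf w_i^{r,j})\rangle\ge\mathbb E\langle\mathbf a,\nabla F_i(\mathbf w^r)\rangle-G\cdot Lh_rG_i.$$

Multiply by $p_i\eta_r$ and sum over $i$ and $j$. By the first part of (10),

$$\mathbb E\langle\mathbf a,\mathbf u\rangle\ge h_r\mathbb E\|\mathbf a\|^2-Lh_r^2G^2\ge2\mu h_r\Delta_r-Lh_r^2G^2.$$

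Insert this and the second part of (10) into the expectation of (7) at $\mathbf w=\mathbf w^r$. Since $G^2+\frac12(G^2+V/K)\le C$, we obtain

$$\Delta_{r+1}\le(1-2\mu h_r)\Delta_r+LCh_r^2.\tag{13}$$

*Step 3: Induction.* By (5), $1/h_r=\max\{4L/E,\ \mu/2\}+\mu r/(2E)$. Therefore

$$\frac1{h_0}\le4L,\qquad\frac1{h_{r+1}}\le\frac1{h_r}+\mu.\tag{14}$$

We claim that, for all $r\ge0$,

$$\Delta_r\le\frac{LC}{\mu}h_r.\tag{15}$$

Whenever $1/h_r\le4L$, the right side is at least $C/(4\mu)\ge G^2/(2\mu)$, so (15) follows from (12). This includes $r=0$.

It remains to pass from $r$ to $r+1$ when $1/h_{r+1}>4L$. In that case (14) gives $1/h_r>4L-\mu\ge3\mu$, so $1-2\mu h_r>0$. We may thus substitute (15) into (13):

$$\Delta_{r+1}\le\frac{LC}\mu\,h_r(1-\mu h_r)\le\frac{LC}\mu\cdot\frac{h_r}{1+\mu h_r}\le\frac{LC}\mu\,h_{r+1},$$

where the last inequality is (14). This proves (15), which at $r=R$ is the first inequality in (11).

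*Step 4: The constants of [1].* We have $LE/(\mu^2K)=\alpha/8$. Moreover, $\Gamma=\sum_ip_i(F_i(\mathbf w^*)-F_i^*)\ge0$, and $B\ge8E^2\sum_ip_iG_i^2\ge8E^2G^2$ by Jensen's inequality. Hence $\beta\ge16LEG^2/\mu^2$, which gives the second inequality in (11). ∎

**Remark:** Steps 1–3 use Assumption 2 only through (8) and $\mu\le L$. The first inequality in (11) therefore also holds for non-convex local losses, provided that $F$ satisfies (8) with $0<\mu\le L$. The gradient noises of different clients need not be independent. The bound is still affine in $V$, so it can replace (6) in the sampling design of [1].

Table I shows which parts of the earlier argument have been removed.

**Table I. Ingredients of the two proofs**

| Ingredient | Route of [1], [3] | This paper |
|---|---|---|
| Quantity followed | Distance to $\mathbf w^*$ of a virtual average, at each local step | Loss of the server's model, once per round |
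| Progress inequality | Lemma using local convexity, local minima, and $\Gamma$ | (7) and (8) |
| Gradient noise | Separate variance lemma | No separate estimate |
| Client drift | Lemma on the spread around the virtual average | Triangle inequality (9) |
| Client sampling | Mean and variance | Lemma 1 |
| Final step | Induction, then conversion from distance to loss | Induction |

The induction uses the schedule only through (14). It therefore also handles a rate that decays at every local step, which is the convention of [3].

**Corollary 1.** *Suppose that Assumptions 1–4 hold and that step $j$ of round $r$ uses the rate $\eta_{r,j}=\frac{2}{\mu(\gamma+rE+j)}$, with $\gamma$ as in (5). Then*

$$\mathbb E[F(\mathbf w^R)]-F^*\le\frac{L}{\mu^2(R+1)}\Big(\frac VK+4G^2\Big)\le\frac{1}{E(R+1)}\Big(\frac{\alpha V}8+\frac\beta4\Big).\tag{16}$$

*In particular, (6) holds for this schedule as well.*

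*Proof.* Set $h_r:=\sum_{j=0}^{E-1}\eta_{r,j}$. The derivation of (9), (10), (12), and (13) used only that the rates in round $r$ are deterministic, positive, and sum to $h_r$. It remains valid with $\eta_{r,j}$ in place of $\eta_r$, so we only need to check (14).

Let $s:=\gamma+rE\ge E$. Since $s\le s+j\le2s$ for $0\le j<E$,

$$E/s\le\mu h_r\le2E/s.$$

If $\gamma=E$, this gives $h_0\ge1/\mu\ge1/(4L)$. If $\gamma=8L/\mu$, then $h_0\ge\eta_{0,0}=1/(4L)$. Next, $\eta_{r,j}\le(1+E/s)\,\eta_{r+1,j}$ for each $j$. Summing over $j$ gives $h_r\le(1+\mu h_r)h_{r+1}$, which is the second part of (14).

Thus (15) holds. The bound $h_R\le 2E/(\mu(\gamma+RE))\le2/(\mu(R+1))$ and Step 4 now give (16). ∎

## V. Conclusion and Future Work

We gave a self-contained proof of the convergence bound of Luo et al. for FL with arbitrary client sampling. One round satisfies a loss recursion of the same form as one SGD step, and the bounded-gradient assumption by itself covers the rounds in which that step is large. The proof needs no analysis of full participation and yields a smaller bound.

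As in [1], the constants $G_i$ are assumed along the trajectory, so their best values may depend on $\mathbf q$ and $E$. It would be useful to find an equally short proof that assumes gradient moments only at the optimum.
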